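# The radius of convergence of a two-step Steffensen method on Gaussian quadratic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step Steffensen method of Amat and Busquier, with the integral divided difference, on systems of $n$ quadratic equations in $n$ unknowns. The linear and quadratic coefficients are independent standard Gaussians, and a root $x^*$ with $1\le\|x^*\|\le n$ is prescribed. The largest ball of convergence about $x^*$ has radius of order $\|x^*\|/n$, and we find the limit distribution of this radius. For a starting point chosen independently of the coefficients, there is a threshold at a much greater distance. Well below it, the method converges cubically with probability close to one. Well above it, the iterates leave the ball of radius $\|x^*\|/4$ about $x^*$ with probability close to one. For $x^*=(2,\dots,2)$ the threshold is a relative error of order $n^{-1/2}$ orthogonally to $x^*$, and of order $n^{-1/4}$ along $x^*$.

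*Keywords:* Steffensen's method; Chebyshev's method; Radius of convergence; Random quadratic systems

## 1. Introduction

A local convergence theorem for an equation $F(x)=0$ provides a ball of good starting points around a root $x^*$. It does not say how far this ball is from the largest one, or what happens outside it.

Amat and Busquier [1] proved such a theorem for the third order method

$$
\begin{aligned}
\Gamma_k&=[x_k-\alpha_kF(x_k),\,x_k+\alpha_kF(x_k);F],\\
y_{k+1}&=x_k-\Gamma_k^{-1}F(x_k),\qquad x_{k+1}=y_{k+1}-\Gamma_k^{-1}F(y_{k+1}),
\end{aligned}\tag{1}
$$

under hypotheses designed to enlarge the radius. They tested the method on the system

$$F(x)=x^TAx+Bx-f=0,\qquad x\in\mathbb R^n,\tag{2}$$

where the tensor $A$ and the matrix $B$ are random, and $f$ is chosen so that $x^*=(2,\dots,2)$ is a root. For $n=100$ they observed fast convergence from $x_0=0.9x^*$. We ask how close to $x^*$ one really has to start in this test when $n$ is large.

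The classical answers depend on the Lipschitz constant $l$ of $F'(x^*)^{-1}F'$. For Newton's method, Rheinboldt [12] and Traub and Woźniakowski [15] obtained the radius $2/(3l)$, which is optimal over all operators with that constant. Center-Lipschitz conditions [2] can improve it, but for a quadratic operator the two constants coincide. Smale's $\gamma$-theory and the probabilistic estimates of condition numbers [4,13] give lower bounds of the same kind for random systems. More recent work treats Gaussian systems by descent methods, for instance with fewer equations than unknowns [9] or with many more [7]. We know of no earlier determination of the actual radius, or of the threshold for a given starting point, for (2).

We work with Gaussian coefficients and $1\le\|x^*\|\le n$. Theorem 1 shows that the radius of convergence is asymptotic to $2/l$, which is of order $\|x^*\|/n$, and gives its limit law. Theorems 2 and 3 locate, up to constant factors, the threshold for a starting point that does not depend on the coefficients. In order of magnitude it lies at least $\sqrt n$ times farther out, so no theorem that certifies a Euclidean ball about $x^*$ can reach it.

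Section 2 fixes the model. The limit law is proved in Section 3, and the two sides of the threshold in Sections 4 and 5. Section 6 returns to the test of [1].

## 2. Preliminary analysis

The distribution of the coefficients is not specified in [1]. We take the entries of $A$ and $B$ to be independent $N(0,1)$ variables. The root $x^*$ is deterministic and may depend on $n\ge2$. Throughout,

$$r=\|x^*\|\in[1,n],\qquad \xi=x^*/r,\qquad \tau^2=1+2r^2,\qquad \kappa^2=1+4r^2 .$$

Unmarked norms are Euclidean or induced by the Euclidean norm. The letters $C,c$ denote positive absolute constants. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability as $n\to\infty$.

We use the divided difference $[x,y;F]=\int_0^1F'(y+s(x-y))\,ds$. For quadratic $F$ it equals $F'((x+y)/2)$ and can be computed exactly from values of $F$. Hence $\Gamma_k=F'(x_k)$ for every choice of $\alpha_k$. Thus (1) is the two-step method of [11], which for quadratic operators is Chebyshev's method [1].

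Let $Q$ be the symmetric bilinear map with $Q(x,x)=x^TAx$, and put

$$J=F'(x^*)=B+2Q(x^*,\cdot),\qquad T=J^{-1}Q .$$

Then $F(x^*+e)=J(e+T(e,e))$ and $l=2\|T\|$. The errors $e_k=x_k-x^*$ and $\hat e_k=y_{k+1}-x^*$ satisfy

$$\hat e_k=(I+2T(e_k,\cdot))^{-1}T(e_k,e_k),\qquad e_{k+1}=(I+2T(e_k,\cdot))^{-1}T(2e_k-\hat e_k,\hat e_k).\tag{3}$$

The following standard estimate will be applied in two different norms.

**Lemma 1.** *Suppose that, for some norm, $\|T(z,z')\|_*\le L\|z\|_*\|z'\|_*$ and $L\|e_0\|_*\le1/8$. Then (1) is well defined, $\|\hat e_k\|_*\le\|e_k\|_*/6$, and $\|e_k\|_*\le4^{1-3^k}\|e_0\|_*$.*

**Proof.** If $u_k=L\|e_k\|_*\le1/8$, the inverse in (3) has norm at most $4/3$. Hence $\|\hat e_k\|_*\le\frac43u_k\|e_k\|_*$ and

$$\|e_{k+1}\|_*\le\tfrac43\cdot\tfrac{13}6\cdot\tfrac43\,u_k^2\|e_k\|_*\le4u_k^2\|e_k\|_* .$$

So $2u_{k+1}\le(2u_k)^3$, and the result follows by induction. □

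The next lemma separates $Q$ from $J$.

**Lemma 2.** *Let $S$ be multiplication by $\kappa$ on $\mathbb R\xi$ and by $\tau$ on $\xi^\perp$. There are a standard Gaussian matrix $G$ and an independent standard Gaussian tensor $\tilde A$, with symmetrization $\tilde Q$, such that*

$$J=GS,\qquad T=R+J^{-1}\hat Q .$$

*Here, for $z=a\xi+w$ and $z'=a'\xi+w'$ with $w,w'\perp\xi$,*

$$
\begin{aligned}
R(z,z')&=\frac{2r}{\kappa^2}\,aa'\xi+\frac r{\tau^2}(aw'+a'w),\\
\hat Q(z,z')&=\frac{aa'}{\kappa}\tilde Q(\xi,\xi)+\frac1\tau\tilde Q(\xi,aw'+a'w)+\tilde Q(w,w').
\end{aligned}\tag{4}
$$

**Proof.** Work in an orthonormal basis containing $\xi$, and let $w$ be another basis vector. The entries of $Q(\xi,\xi)$ and $Q(\xi,w)$ have variances $1$ and $1/2$. Those of $J\xi=B\xi+2rQ(\xi,\xi)$ and $Jw=Bw+2rQ(\xi,w)$ therefore have variances $\kappa^2$ and $\tau^2$.

Gaussian regression of $Q(\xi,\xi)$ on $J\xi$ has coefficient $2r/\kappa^2$ and residual variance $1/\kappa^2$. Regression of $Q(\xi,w)$ on $Jw$ has coefficient $r/\tau^2$ and residual variance $1/(2\tau^2)$. These pairs are independent of one another and of the restriction of $Q$ to $\xi^\perp\times\xi^\perp$. This defines $\tilde Q$. Adding an independent antisymmetric Gaussian part gives $\tilde A$. □

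## 3. A limit law for the radius of convergence

Let $\varrho$ be the supremum of the numbers $\rho$ such that (1) is well defined and converges to $x^*$ from every $x_0$ with $\|x_0-x^*\|<\rho$.

We use two facts about the singular values $s_1\le\dots\le s_n$ of $G$, due to Edelman [6] and Szarek [14] respectively:

$$\mathbb P(\sqrt n\,s_1>s)\to e^{-s-s^2/2},\qquad \mathbb P(\sqrt n\,s_j\le\beta j)\le(C\beta)^{j^2}\quad(s,\beta>0).\tag{5}$$

We also use the classical estimates $\|G\|=O_P(\sqrt n)$ and $\|(G+G^T)/2\|=(1+o_P(1))\sqrt{2n}$.

**Theorem 1.** *In the model of Section 2, $l\varrho\to2$ in probability as $n\to\infty$. Moreover, for every $s>0$,*

$$\mathbb P\Big(\varrho>\frac sn\sqrt{r^2+\tfrac12}\Big)\longrightarrow e^{-s-s^2/2}.$$

**Proof.** Write $J=\sum\sigma_iu_iv_i^T$ with $\sigma_1\le\dots\le\sigma_n$, and put $\rho_0=\sigma_1/\sqrt{2n}$.

The variable $\|G^{-T}\xi\|$ is distributed as $1/|N(0,1)|$. Hence $\|J^{-1}-\tau^{-1}G^{-1}\|=O_P(1/\tau)$, and so

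$$\sigma_1=(1+o_P(1))\,\tau s_1,\qquad |\langle v_1,\xi\rangle|\le\sigma_1\|G^{-T}\xi\|/\kappa=o_P(1).\tag{6}$$

Since $\sigma_j\ge\tau s_j$, (5) also gives

$$\max_j\frac{j\sigma_1}{\sigma_j}=O_P(1),\qquad \sigma_1\sigma_n=O_P(\tau^2).\tag{7}$$

By (5) and (6), it suffices to prove that $\varrho/\rho_0\to1$ and $\rho_0\|T\|\to1$ in probability.

*Step 1: a weighted norm.* Put $\|z\|_J^2=\sum\sigma_i\langle z,v_i\rangle^2$. The norm of $J^{-1}\hat Q$ with respect to $\|\cdot\|_J$ is the supremum of $\langle y,\hat Q(z,z')\rangle$ over

$$\textstyle\sum\sigma_i\langle y,u_i\rangle^2\le1,\qquad\|z\|_J\le1,\qquad\|z'\|_J\le1 .$$

Given $J$, this is a Gaussian process. Its increments have variance at most

$$3\sigma_1^{-2}(\|\Delta y\|^2+\|\Delta z\|^2+\|\Delta z'\|^2).$$

By the Sudakov–Fernique inequality, its expected supremum is at most $C\sigma_1^{-1}(\sum1/\sigma_i)^{1/2}$. The same argument with Euclidean balls gives $\|Q\|,\|\hat Q\|=O_P(\sqrt n)$.

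Since $\|R\|\le C/\tau$, the weighted norm of $R$ is at most $C\sqrt{\sigma_n}/(\tau\sigma_1)$. By (7), the weighted norm $L$ of $T$ therefore satisfies

$$L=O_P\big(\sigma_1^{-3/2}\sqrt{\log n}\big).\tag{8}$$

*Step 2: the first divided difference.* Let $M_i$ be the symmetric matrix of the form $\langle u_i,\hat Q(\cdot,\cdot)\rangle$, and put $p_{ij}=2M_iv_j$. The vectors $v_j/\sqrt{\sigma_j}$ are orthonormal for $\|\cdot\|_J$. In this basis, $2J^{-1}\hat Q(e,\cdot)$ has the entries

$$\langle p_{ij},e\rangle/\sqrt{\sigma_i\sigma_j}.\tag{9}$$

Let $D$ be multiplication by $1/\tau$ on $\mathbb R\xi$ and the identity on $\xi^\perp$. By (4),

$$M_i=D\tilde M_iD+O_P(1)\,\xi\xi^T,$$

where, given $J$, the $\tilde M_i$ are independent symmetrized standard Gaussian matrices. Fix $K$. For indices at most $K$, the law of large numbers gives

$$\langle p_{ij},p_{i'j'}\rangle=2n\big(\delta_{ii'}\langle Dv_j,Dv_{j'}\rangle+o_P(1)\big).\tag{10}$$

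As $\|D\|\le1$, this Gram matrix has norm at most $2n(1+o_P(1))$. Hence the $K\times K$ corner of (9) has Frobenius norm at most $(1+o_P(1))\|e\|/\rho_0$, uniformly in $e$.

Now let $\|e\|\le2\rho_0$. By (7), the rest of the matrix (9) has norm at most

$$4\|\hat Q\|\,\|e\|/\sqrt{\sigma_1\sigma_{K+1}}\le K^{-1/2}O_P(1),$$

where the last factor does not depend on $K$. The operator $2R(e,\cdot)$ has weighted norm at most $C\sqrt{\sigma_n/\sigma_1}\,\rho_0/\tau=o_P(1)$. Letting $K\to\infty$ slowly enough, we obtain

$$\|2T(e,\cdot)\|_J\le\|e\|/\rho_0+o_P(1)\qquad\text{uniformly for }\|e\|\le2\rho_0 .\tag{11}$$

*Step 3: the lower bound.* Fix $\varepsilon\in(0,1)$. By (11), with probability tending to one, $\|(I+2T(e_0,\cdot))^{-1}\|_J\le2/\varepsilon$ for all $\|e_0\|\le(1-\varepsilon)\rho_0$. For these $e_0$,

$$\|T(e_0,e_0)\|_J\le\sigma_1^{-1/2}\|Q\|\rho_0^2=O_P(\sigma_1^{3/2}/\sqrt n).$$

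By (3) and (8), $L\|\hat e_0\|_J=O_P(\sqrt{\log n/n})$, uniformly in $e_0$. Using (3) and (11) again,

$$L\|e_1\|_J\le\frac2\varepsilon\big(L\|\hat e_0\|_J+L^2\|\hat e_0\|_J^2\big)=o_P(1).$$

Lemma 1 now applies from $x_1$. Thus $\varrho\ge(1-\varepsilon)\rho_0$ with probability tending to one.

*Step 4: the upper bound.* Take $e=-(1+\varepsilon)\rho_0\,p_{11}/\|p_{11}\|$. By (6), $\langle Dv_1,Dv_j\rangle=\delta_{1j}+o_P(1)$. By (10) and the remainder estimates of Step 2, the matrix of $I+2T(e,\cdot)$ equals

$$\operatorname{diag}(-\varepsilon,1,\dots,1)+o_P(1)$$

in operator norm. With probability tending to one its determinant is negative. Then $F'$ is singular at some point of the segment from $x^*$ to $x^*+e$, and (1) is undefined there. Hence $\varrho\le(1+\varepsilon)\rho_0$.

*Step 5: the Lipschitz constant.* The coordinates of $J^{-1}\hat Q(z,z')$ in the basis $(v_i)$ are $z^TM_iz'/\sigma_i$. Therefore

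$$\frac{\|M_1\|}{\sigma_1}\le\|J^{-1}\hat Q\|\le\frac1{\sigma_1}\sup_{\|\theta\|=1}\Big\|\sum_{i\le K}\theta_iM_i\Big\|+\frac{\|\hat Q\|}{\sigma_{K+1}} .$$

For a fixed unit vector $\theta$, the norm of $\sum\theta_iM_i$ is at least that of the compression of $\sum\theta_i\tilde M_i$ to $\xi^\perp$. It is at most $\|\sum\theta_i\tilde M_i\|+O_P(1)$. So it equals $(1+o_P(1))\sqrt{2n}$, and a finite net makes this uniform in $\theta$ for fixed $K$. Let $K\to\infty$ and use (7) and $\rho_0\|R\|=o_P(1)$. This gives $\rho_0\|T\|\to1$. □

The proof applies equally to Newton's method, whose radius on these systems is thus asymptotically three times the classical bound $2/(3l)$. Any argument that requires $\|I-J^{-1}F'(x)\|<1$ on the whole ball, as the local theorem of [1] does, stops at $1/l$.

## 4. A local convergence theorem for a prescribed starting point

The obstruction in Step 4 lies in a direction that depends on the coefficients. We now fix the starting point first. For $x-x^*=a\xi+w$ with $w\perp\xi$, define

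$$t(x)=\frac{\sqrt n}{r}\Big(\|w\|+\frac{|a|}{\sqrt r}\Big).\tag{12}$$

Let $\Omega$ be the closed ball with center $x^*$ and radius $r/4$.

**Theorem 2.** *In the model of Section 2, let $x_0$ be deterministic. With probability at least $1-C\,t(x_0)$, the method (1) is well defined, all the points $x_k,y_k$ lie in $\Omega$, and*

$$t(x_k)\le4^{1-3^k}\,t(x_0),\qquad k\ge0 .$$

The proof constructs a norm, depending on $F$ and $x_0$, in which Lemma 1 applies. We expose the Gaussian tensor along an adaptively chosen basis. This device is familiar for matrices, from tridiagonalization [16] and from Bolthausen's conditioning argument [5].

**Proof.** *Step 1: a graded basis.* Put $N_1=2$ and $N_s=\sum_{i+j=s}N_iN_j$. Then $N_s/2^s$ is a Catalan number, so $N_{s+1}\le8N_s$.

Let $\mathcal B_1$ be an orthonormal pair that contains $\xi$ and whose span contains $e_0$. Suppose that $\mathcal B_1,\dots,\mathcal B_{s-1}$ have been constructed, with $|\mathcal B_i|\le N_i$. Form the vectors

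$$g=\tilde A(q,q'),\qquad q\in\mathcal B_i,\quad q'\in\mathcal B_j,\quad i+j=s .$$

If there are fewer than $N_s$, add independent standard Gaussian vectors to reach that number. Call the vectors $G^{-1}g$ the vectors of level $s$. Let $\mathcal B_s$ consist of the new basis vectors obtained from them by the Gram–Schmidt process. Almost surely, finitely many levels give an orthonormal basis of $\mathbb R^n$. Let $P_s$ be the orthogonal projection onto the span of $\mathcal B_s$.

Each tensor $q\otimes q'$ is determined by $G$ and the earlier levels, and all these tensors are orthonormal. By induction, all the vectors $g$ are independent standard Gaussians, independent of $G$.

*Step 2: decay of the coordinates.* Let $h=G^{-1}g$ have level $s$, and let $2\le p\le s$. The levels $2,\dots,p-1$ contain $m=N_2+\dots+N_{p-1}$ vectors, and

$$m+1\ge\max(p-1,\,N_p/8).$$

Let $d$ be the distance from $h$ to their span. Then $\|P_ph\|\le d$. For $p=2$ we have $d=\|h\|$, which also bounds $\|P_1h\|$.

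If $m\ge n$, then $d=0$. Otherwise, let $\Pi$ project onto the orthogonal complement of the corresponding $m$ Gaussian vectors. Then

$$d=\min\{\|z\|:\Pi Gz=\Pi g\}.$$

This is the norm of the minimal solution of an $(n-m)\times n$ standard Gaussian system. By Hotelling's theorem [10, Section 3.2], $d^2$ is distributed as a ratio $\chi^2_{n-m}/\chi^2_{m+1}$ of independent chi-square variables.

We have $\mathbb P(\chi_k^2\le x)\le(ex/k)^{k/2}$ and $\mathbb E(\chi^2_{n-m})^{(m+1)/2}\le(n+1)^{(m+1)/2}$. It follows that

$$\mathbb P\Big(d>\mu\sqrt{\frac n{m+1}}\Big)\le(3/\mu)^{m+1}.$$

Take $\mu=\lambda16^{s-p}$ with $\lambda\ge48$, and sum over all $h$ and $p$. The total is at most

$$\sum_{p\ge2}\sum_{s\ge p}8^s\,16^{p-s}(3/\lambda)^{p-1}\le C/\lambda .$$

Outside this event, $d\le\lambda16^{s-p}\sqrt{8n/N_p}$ for all $h$ and $p$.

Let $z,z'$ be unit vectors in the spans of $\mathcal B_i,\mathcal B_j$, and let $s=i+j$. Expand them in these bases and apply the Cauchy–Schwarz inequality to the at most $N_s\le8^{s-p}N_p$ terms. We get

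$$\|P_pG^{-1}\tilde A(z,z')\|\le\lambda\sqrt{8n}\;50^{s-p},\qquad1\le p\le s.\tag{13}$$

For $p>s$ the left side vanishes by construction.

*Step 3: the norm.* Put $\|z\|_0=\sum_p100^{p-1}\|P_pz\|$. Summing (13) and using bilinearity gives, for all $z,z'$,

$$\|G^{-1}\tilde Q(z,z')\|_0\le C\lambda\sqrt n\,\|z\|_0\|z'\|_0 .$$

For $z=a\xi+w$ define $\|z\|_*=\|w\|_0+|a|/\sqrt r$. Then $\|S^{-1}z\|_*\le2\|z\|_0/r$. Since $\kappa,\tau\ge r\ge1$, formulas (4) give

$$\|J^{-1}\hat Q(z,z')\|_*\le C\lambda\frac{\sqrt n}r\|z\|_*\|z'\|_*,\qquad \|R(z,z')\|_*\le\frac1{\sqrt r}\|z\|_*\|z'\|_* .$$

As $r\le n$, the norm of $T$ is at most $L=C_0\lambda\sqrt n/r$ for an absolute constant $C_0$.

We have $t(x)\le\frac{\sqrt n}r\|x-x^*\|_*$, with equality at $x_0$. We may assume that $t(x_0)$ is positive and smaller than a suitable absolute constant, since otherwise the theorem is trivial. Take $\lambda=1/(8C_0t(x_0))$ and apply Lemma 1. The iterates remain in $\Omega$ because $\|x-x^*\|\le r\,t(x)$. □

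## 5. An escape theorem

The scale (12) is the right one in every direction.

**Theorem 3.** *In the model of Section 2, let $x_0\in\Omega\setminus\{x^*\}$ be deterministic. With probability at least $1-C\,t(x_0)^{-1/2}$, one of the points $x_k,y_k$ with $k\le\lceil\log_2\log_2n\rceil$ lies outside $\Omega$.*

The iterates are almost surely well defined. Indeed, the successive determinants are rational functions of $(A,B)$ that do not vanish at $(0,I)$. List the iterates as

$$p_0=x_0,\quad p_1=y_1,\quad p_2=x_1,\quad p_3=y_2,\ \dots$$

Let $\bar p_j$ be the last $x$-iterate before $p_j$. Let $V_j$ be the linear span of $x^*,p_0,\dots,p_j$, and put

$$d_j=\operatorname{dist}(p_j,V_{j-1}),\qquad\eta=r/\sqrt n .$$

Let $\mathcal P$ be the space of polynomials $\phi(z)=z^TMz+b^Tz+\text{const}$, with $M$ symmetric, that vanish at $x^*$. Give it the norm $\|\phi\|^2=\|M\|_F^2+\|b\|^2$. The components of $F$ are independent standard Gaussian vectors in $\mathcal P$. By (1), they are annihilated by the functionals

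$$\Lambda_j\phi=\phi(p_{j-1})+\langle\nabla\phi(\bar p_j),p_j-p_{j-1}\rangle .$$

Call $\phi\in\mathcal P$ *$i$-admissible* if it depends only on the orthogonal projection of $z$ onto $V_i$, and $\Lambda_1\phi=\dots=\Lambda_i\phi=0$.

**Lemma 3.** *Let $i+2\le n/2$ and $K\ge1$. Condition on $p_1,\dots,p_i$, and suppose that they lie in $\Omega$ and that $d_1,\dots,d_i>0$. With conditional probability at least $1-C\,10^iK^{-1/2}$,*

$$|\Lambda_{i+1}\phi|\le K\eta\,d_{i+1}\|\phi\|\qquad\text{for every $i$-admissible }\phi .\tag{14}$$

**Proof.** For a linear form $\ell\in\mathcal P$ we have $\Lambda_j\ell=\ell(p_j)$. Hence $\Lambda_1,\dots,\Lambda_i$ are linearly independent. Let $H$ be their common kernel.

The point $p=(p_1,\dots,p_i)$ is the unique solution of $(\Lambda_jF)_{j\le i}=0$. The Jacobian of this system with respect to $p$ is block triangular, with determinant $W=\prod_{j\le i}\det F'(\bar p_j)$. The Rice formula, or equivalently the coarea formula (see [3, Chapter 6] and [4, Chapter 13]), gives

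$$\mathbb E\,\Psi(F,p(F))=\int\mathbb E\big[\Psi(F,p)\,|W|\ \big|\ \Lambda_1F=\dots=\Lambda_iF=0\big]\,\pi_p(0)\,dp .$$

Here $\Psi\ge0$ is supported where all $d_j>0$, and $\pi_p$ is the density of $(\Lambda_jF)_{j\le i}$ for fixed $p$. Thus the conditional law of $F$ is the standard Gaussian law on $H^n$, reweighted by $|W|$.

Identify functionals on $H$ with vectors of $H$. Let $E'$ be spanned by evaluation at $p_i$ and the derivatives at $\bar p_{i+1}$ along $V_i$. Let $E''$ consist of the derivatives at $\bar p_{i+1}$ along $V_i^\perp$.

The elements of $E'$, and those of $H^\perp$, depend only on the projection onto $V_i$. The derivative along $u\perp V_i$ is represented by the polynomial

$$\langle u,z\rangle(1+2\langle\bar p_{i+1},z\rangle).$$

This polynomial is orthogonal to every element of $\mathcal P$ that depends only on that projection. Its norm is $\|u\|(1+2\|\bar p_{i+1}\|^2)^{1/2}$. Consequently $E'\perp E''$, and

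$$\dim E'\le i+3,\qquad\dim E''\ge n/2,\qquad\dim E'+\dim E''\le n+1 .$$

On $H$ we have $\Lambda_{i+1}=\lambda'+\lambda''$, with $\lambda'\in E'$, $\lambda''\in E''$ and $\|\lambda''\|\le Cr\,d_{i+1}$. For admissible $\phi$ we have $\Lambda_{i+1}\phi=\langle\lambda',\phi\rangle$. It remains to bound $\|\lambda'\|$.

Choose orthonormal bases of $E'$ and $E''$, and complete them to an orthonormal basis $(\phi_\alpha)$ of $H$. Write $F=\sum g_\alpha\phi_\alpha$ with $g_\alpha\in\mathbb R^n$, and let $\nu_\alpha$ be the coordinates of $\Lambda_{i+1}$. Then $\sum\nu_\alpha g_\alpha=0$, where the sum runs over the at most $n+1$ indices of $E'\oplus E''$.

Fix an index $\alpha$ of $E'$ and an index $\beta$ of $E''$, and condition on all the vectors except $g_\alpha,g_\beta$. Choose a unit vector $u$ orthogonal to the other vectors in the sum. For $\mu>0$, the event $|\nu_\alpha|>\mu|\nu_\beta|$ implies

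$$|\langle u,g_\beta\rangle|\ge\mu|\langle u,g_\alpha\rangle| ,$$

which has Gaussian probability at most $1/\mu$.

Each of $g_\alpha,g_\beta$ enters $F'(\bar p_j)$ through a term of rank at most one. So $W$ is a polynomial of degree at most $2i$ in this pair. Gaussian hypercontractivity [8, Chapter 5] gives $\|W\|_{L^4}\le3^i\|W\|_{L^2}$, and Hölder's inequality then gives $\|W\|_{L^2}\le9^i\|W\|_{L^1}$. By the Cauchy–Schwarz inequality, under the reweighted law,

$$\mathbb P(|\nu_\alpha|>\mu|\nu_\beta|)\le9^i\mu^{-1/2}.$$

At least half of the indices $\beta$ of $E''$ satisfy $|\nu_\beta|\le2\|\lambda''\|/\sqrt n$. Averaging over $\beta$ yields

$$\mathbb P\big(|\nu_\alpha|>2\mu\|\lambda''\|/\sqrt n\big)\le2\cdot9^i\mu^{-1/2}.$$

A union bound over $\alpha$, with $\mu=cK/\sqrt{i+3}$, proves (14). □

We measure the growth of the iterates by numbers $\delta_k$. With $e_0=a\xi+w$, put

$$\delta_0=\max(\|w\|,\ \|e_0\|/\sqrt r)\ge\eta\,t(x_0)/2 .$$

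For $k\ge1$, provided $d_{2k-1},d_{2k}>0$, let $X_k,Y_k$ be the linear forms with gradients in $V_{2k}$ that vanish on $V_{2k-2}$ and satisfy

$$X_k(x_k)=Y_k(y_k)=1,\qquad X_k(y_k)=Y_k(x_k)=0 .$$

Put $1/\delta_k=\max(\|\nabla X_k\|,\|\nabla Y_k\|)$. For every $k\ge0$ we then have $\delta_k\le\|x_k-x^*\|$.

**Lemma 4.** *Suppose that $p_0,\dots,p_{2k+2}\in\Omega$, that $d_1,\dots,d_{2k}>0$, that (14) holds for $i=2k$ and $i=2k+1$, and that $\delta_k\ge K\eta$. Then $d_{2k+1},d_{2k+2}>0$ and*

$$\delta_{k+1}\ge\frac{\delta_k^2}{C_1K\eta}$$

*for an absolute constant $C_1\ge1$.*

**Proof.** Write $x,y,x'$ for $x_k,y_{k+1},x_{k+1}$. Write $d,d'$ for $d_{2k+1},d_{2k+2}$, and $\Lambda,\Lambda'$ for $\Lambda_{2k+1},\Lambda_{2k+2}$. Put

$$\varepsilon=K\eta/\delta_k^2\le1/\delta_k .$$

The linear form $h(z)=\langle z,x^*\rangle/r^2$ takes values in $[3/4,5/4]$ on $\Omega$, and $\|\nabla h\|=1/r\le1/\delta_k$.

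*The first substep.* We construct a $2k$-admissible polynomial $\psi$ such that

$$\|\psi\|\le C\delta_k^{-2},\quad \nabla\psi(x)\in\{0,\nabla h\},\quad \beta:=\Lambda\psi\in[\tfrac18,1],\quad|\psi(y)|\le C(1+\varepsilon d)^2 .\tag{15}$$

For $k\ge1$, write $X=X_k$, $Y=Y_k$, and take

$$\psi=Xh-h(x_{k-1})Y^2-\tfrac12h(x)X^2 .$$

The polynomials $X^2$, $XY$, $Y^2$ and $Xh$ vanish on $V_{2k-2}$, so they are annihilated by $\Lambda_j$ for $j\le2k-2$. They are also annihilated by $\Lambda_{2k-1}$. Their values under $\Lambda_{2k}$ are $0$, $0$, $1$ and $h(x_{k-1})$. Hence $X^2$, $XY$ and $\psi$ are $2k$-admissible.

Direct computation gives $\nabla\psi(x)=\nabla h$ and

$$\Lambda\psi=h(y)-\tfrac12h(x),\qquad\Lambda(X^2)=2X(y)-1,\qquad\Lambda(XY)=Y(y).$$

By (14), $|X(y)|,|Y(y)|\le1+\varepsilon d$. This proves (15).

For $k=0$, we choose an affine function $m$, with gradient in $V_0$, such that $m(x_0)=0$ and $m(x^*)=1$.

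- If $\delta_0=\|w\|$, take $m$ linear. Then $\|\nabla m\|=\|x_0\|/(r\|w\|)\le2/\delta_0$.
- Otherwise take $m(z)=\langle x_0-z,e_0\rangle/\|e_0\|^2$. Then $\|\nabla m\|=1/\|e_0\|$, $|m(0)|\le2r/\|e_0\|$ and $\delta_0^{-2}=r/\|e_0\|^2$.

In both cases $\psi=1-m^2$ and $m(h-m)$ are $0$-admissible, with norms at most $C\delta_0^{-2}$. We have $\nabla\psi(x)=0$, $\Lambda\psi=1$ and $\Lambda(m(h-m))=h(x)m(y)$. So (14) again gives (15).

Applying (14) to $\psi$ now yields

$$\varepsilon d\ge c.\tag{16}$$

*The second substep.* Let $U$ be the linear form with gradient in $V_{2k+1}$ that vanishes on $V_{2k}$ and has $U(y)=1$. Then $\|\nabla U\|=1/d\le C\varepsilon$.

The polynomial $U^2$ is $(2k+1)$-admissible and $\Lambda'(U^2)=1$. So (14) gives $d^2\le K\eta d'$. Since $\varepsilon K\eta\le1$, we obtain from (15) and (16)

$$c^2\le\varepsilon^2d^2\le\varepsilon d',\qquad|\psi(y)|\le C\varepsilon d' .\tag{17}$$

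Next, $Uh$ vanishes on $V_{2k}$ and $\Lambda(Uh)=h(x)$. Thus $\tilde\psi=\psi-\beta Uh/h(x)$ is $(2k+1)$-admissible, and $\|\tilde\psi\|\le C\delta_k^{-2}$. Moreover,

$$\Lambda'\tilde\psi=\psi(y)+\langle\nabla\psi(x),x'-y\rangle-\beta\Big(\frac{h(y)}{h(x)}+U(x')-1\Big).$$

By (14), the left side is at most $C\varepsilon d'$ in absolute value. Together with (15) and (17), this gives $|U(x')|\le C\varepsilon d'$.

Finally, $\|\nabla X_{k+1}\|=1/d'\le C\varepsilon$ and $Y_{k+1}=U-U(x')X_{k+1}$. Hence $\|\nabla Y_{k+1}\|\le C\varepsilon$ as well, and $1/\delta_{k+1}\le C\varepsilon$. □

**Proof of Theorem 3.** Put

$$k^*=\lceil\log_2\log_2n\rceil,\qquad K_0=\frac{t(x_0)}{4\cdot10^6C_1},\qquad K_k=10^{6k}K_0 .$$

We may assume that $t(x_0)$ exceeds any given absolute constant. Since $t(x_0)\le\sqrt n$, we may then assume that $K_0\ge1$ and $2k^*+2\le n/2$.

Apply Lemma 3 with $K=K_k$ for $i=2k,2k+1$ and all $k<k^*$. Outside an event of probability at most

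$$C\sum_k10^{2k}K_k^{-1/2}\le C\,t(x_0)^{-1/2},$$

inequality (14) holds at each of these stages at which the hypotheses of Lemma 3 are met.

Suppose, outside this event, that $p_0,\dots,p_{2k^*}$ all lie in $\Omega$. Put $\theta_k=\delta_k/(C_1\eta K_{k+1})$, so that $\theta_0\ge2$. We apply Lemma 4 inductively. This is legitimate because (16) gives $d_{2k+1}>0$ before (14) is needed at stage $2k+1$. Since $K_kK_{k+2}=K_{k+1}^2$, we obtain $\theta_{k+1}\ge\theta_k^2$. Therefore

$$\|x_{k^*}-x^*\|\ge\delta_{k^*}\ge2^{2^{k^*}}\eta\ge n\eta>r ,$$

a contradiction. □

Theorem 3 concerns local convergence. It does not exclude that the iterates return to $x^*$ after leaving $\Omega$.

## 6. Application to the test problem

Take $x^*=(2,\dots,2)$, so that $r=2\sqrt n$. Say that the method *converges locally* if the iterates stay in $\Omega$ and tend to $x^*$. Let $\epsilon=\|x_0-x^*\|/\|x^*\|$ be the initial relative error.

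If $x_0-x^*\perp x^*$, then $t(x_0)=\epsilon\sqrt n$. If $x_0=(1\pm\epsilon)x^*$, then $t(x_0)=\epsilon n^{1/4}/\sqrt2$. The three theorems give the following picture, with probability tending to one as $n\to\infty$.

| Starting points | Local convergence holds if | It fails if |
|---|---|---|
| All points with relative error at most $\epsilon$ | $\epsilon n\to0$ | $\epsilon n\to\infty$ |
| A prescribed point with $x_0-x^*\perp x^*$ | $\epsilon n^{1/2}\to0$ | $\epsilon n^{1/2}\to\infty$ |
| The point $(1\pm\epsilon)x^*$ | $\epsilon n^{1/4}\to0$ | $\epsilon n^{1/4}\to\infty$ |

In the first row the iterates stay in $\Omega$ by Lemma 1, applied in the Euclidean norm.

The test of [1] belongs to the last row. For $n=100$, the median of the limit law in Theorem 1 corresponds to a relative radius of about $0.0055$, far below the initial error $0.1$. On the other hand, $t(0.9x^*)\approx0.22$, whereas an orthogonal error of the same size has $t=1$. The advantage of this direction does not last: by Theorem 3, the iteration from $0.9x^*$ leaves $\Omega$ with probability $1-O(n^{-1/8})$.

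## References

[1] S. Amat, S. Busquier, A two-step Steffensen's method under modified convergence conditions, J. Math. Anal. Appl. 324 (2006) 1084–1092.

[2] I.K. Argyros, J.M. Gutiérrez, A unified approach for enlarging the radius of convergence for Newton's method and applications, Nonlinear Funct. Anal. Appl. 10 (2005).

[3] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[4] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, New York, 1998.

[5] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014) 333–366.

[6] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988) 543–560.

[7] S. Huang, S. Gupta, I. Dokmanić, Solving complex quadratic systems with full-rank random matrices, arXiv:1902.05612.

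[8] S. Janson, Gaussian Hilbert Spaces, Cambridge Univ. Press, Cambridge, 1997.

[9] A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.

[10] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, New York, 1982.

[11] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Pitman, Boston, 1984.

[12] W.C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, Banach Center Publ. 3 (1978) 129–142.

[13] M. Shub, S. Smale, Complexity of Bezout's theorem II: Volumes and probabilities, in: Computational Algebraic Geometry, Birkhäuser, Boston, 1993, pp. 267–285.

[14] S.J. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991) 131–149.

[15] J.F. Traub, H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, J. Assoc. Comput. Mach. 26 (1979) 250–258.

[16] H.F. Trotter, Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő, Adv. Math. 54 (1984) 67–82.
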